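# Satisficing Regret Without the Satisficing Gap: Exact Price and the Limits of "Best of Both Worlds"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant bounds on satisficing regret come in two kinds. One depends on the satisficing gap $\Delta_S$, the distance from the target down to the best non-satisficing arm. The other depends on the exceeding gap $\Delta^*$, the distance from the target up to the best arm. Feng, Ma and Zhu (2024) introduced the second kind and combined the two up to polylogarithmic factors. We show that no algorithm has bounds of both kinds, and we compute the exact price of the second.

If expected satisficing regret is bounded by any function of $\Delta^*$ alone, then on Bernoulli arms it is at least $(c-o(1))\log(1/\Delta^*)$ as $\Delta^*\to0$, and at least $(c/2-o(1))\log T$ when $\Delta^*=0$. Here $c$ is the Lai–Robbins constant evaluated at the target. Both bounds are attained. More generally, a guarantee on moments, on tails, or on the number of non-satisficing pulls costs asymptotically $c\,L(\Delta^*)$, where $L$ is an explicit Legendre transform. We also give an index algorithm that improves the finite-time bound of Feng, Ma and Zhu, and we show that the optimal bound of the first kind for $K$ arms is $\Theta((K+\log\log(1/\Delta_S))/\Delta_S)$.

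## 1. Introduction

A bandit learner chooses repeatedly among arms with unknown mean rewards. In the satisficing version of the problem, the learner is given a target $S$ and pays only the amount by which the chosen arm's mean falls short of it. When some arm meets the target, the expected total payment can stay bounded as the horizon grows. Its size depends on how close the arms are to $S$, which can happen on either side.

- **A near miss.** Some arm falls just short of the target, so the satisficing gap $\Delta_S$ is small. Establishing that this arm fails takes many samples, although another arm may pass comfortably.
- **A tight target.** The best arm only just meets the target, so the exceeding gap $\Delta^*$ is small or zero. Establishing that this arm passes takes many samples, although every other arm may be plainly bad.

The bound of Garivier et al. (2019) is unaffected by a tight target. The bound of `SELECT` (Feng et al. 2024) is unaffected by a near miss. To handle both, Feng et al. propose `SELECT-BoBW`, whose expected satisficing regret is at most

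$$\min\left\{\frac K{\Delta^*}\,\mathrm{polylog}\frac K{\Delta^*},\ \ \frac K{\Delta_S}\,\mathrm{polylog}\frac K{\Delta^*\Delta_S},\ \ \sqrt{KT}\,\mathrm{polylog}(T)\right\}.\tag{1}$$

They summarize this as $\tilde O(\min\{K/\Delta_S,K/\Delta^*\})$. The middle term still diverges as $\Delta^*\to0$. We ask whether that divergence can be removed, and if not, how slow it can be made.

### 1.1. Main Contributions

- In Sections 3 and 4 we present `DEBIT`, an index algorithm with expected satisficing regret $O(\sum_a\Delta_a^{-1}\log(1+\Delta_a/\Delta^*))$, where $\Delta_a$ is the shortfall of arm $a$. This removes every logarithm from the first term of (1) and leaves one in the second.
- In Section 4.1 we prove that this logarithm is necessary. Any bound in terms of $\Delta^*$ alone forces unbounded regret at $\Delta^*=0$. Conversely, bounded regret at $\Delta^*=0$ forces regret $\Omega(1/\Delta_S)$ even when $\Delta^*$ is large.
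- In Section 5 we prove the main result, which gives the price of a guarantee instance by instance, with matching constants. Bounding the $k$-th moment costs $k$ times as much as bounding the mean. Bounding the expected number of non-satisficing pulls costs twice as much. A light tail costs a power of $1/\Delta^*$ even when $\Delta_S$ is constant.
- In Section 6 we determine the optimal bound in terms of $\Delta_S$ alone. An iterated logarithm is necessary, but it is added to $K$ and does not multiply it.

### 1.2. Related Works

The closest work is Feng et al. (2024). Besides (1), they prove an $\Omega(K/\Delta^*)$ lower bound on instances with $\Delta_S=\Delta^*$, and they introduce the light-tailed algorithm `SELECT-LITE`. Michel et al. (2023) give bounds involving both gaps. Later extensions treat nonstationary rewards (Zhang et al. 2026) and knapsack constraints (Feng et al. 2026).

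Bounded regret has also been studied with a known optimal mean. Given in addition a lower bound $\epsilon$ on all gaps, Bubeck et al. (2013) and Bubeck and Liu (2013) obtain bounds of the shape $\sum_a\Delta_a^{-1}(1+\log(\Delta_a/\epsilon))$, the former with an extra iterated logarithm. Theorem 1 reaches this shape from the target alone. Without $\epsilon$, Garivier et al. (2019) obtain order $\sum_a\Delta_a^{-1}\log(1/\Delta_a)$, and standard iterated-logarithm confidence bounds reduce each logarithm to $\log\log$. Lattimore and Munos (2014) study when bounded regret is possible in structured problems. Our index extends the cumulative-deficit rule of Tamatsukuri and Takahashi (2019).

Our lower bounds use the change-of-measure method of Lai and Robbins (1985), which Merlis and Mannor (2021) applied to lenient regret. For standard regret, Fan and Glynn (2021), Simchi-Levi et al. (2023) and Gupta et al. (2026) relate tails to growth in the horizon. In our main result the regret is bounded in the horizon, and the exceeding gap takes over its role.

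Mixture tests of power one are classical (Robbins 1970). The iterated logarithm in Section 6 goes back to Farrell (1964), and Chen and Li (2015) showed that it need not be paid for every arm in best-arm identification. The weight update in that section is in the spirit of alpha-investing (Foster and Stine 2008).

## 2. Problem Formulation

There are $K\ge2$ arms and a known target $S\in(0,1)$. The rewards $Y_{a,1},Y_{a,2},\dots\in[0,1]$ of arm $a$ are i.i.d. with mean $r(a)$, and different arms are independent. Let $\Delta_a=\max\{S-r(a),0\}$. The set $\mathcal N=\{a:\Delta_a>0\}$ of non-satisficing arms is assumed nonempty.

Let $*$ denote a best arm, and let $N_a$ count the pulls of arm $a$ in $T$ steps. Define

$$\mathrm{Regret}_S=\sum_a\Delta_aN_a,\qquad \mathrm{Regret}=\sum_a(r(*)-r(a))N_a,$$

$$\Delta_S=\min_{a\in\mathcal N}\Delta_a,\qquad \Delta^*=r(*)-S.$$

The instance is *realizable* if $\Delta^*\ge0$. With $\mathrm{kl}$ the Bernoulli relative entropy, set

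$$c(r)=\sum_{a\in\mathcal N}\frac{\Delta_a}{\mathrm{kl}(r(a),S)}.$$

Our algorithms use the observed deficit of an arm and its exponential transforms,

$$D_a(n)=\sum_{i\le n}(S-Y_{a,i}),\qquad Z_{a,\lambda}(n)=\exp\left(\lambda D_a(n)-\lambda^2n/4\right).$$

**Remark 1.** The lower bounds use Bernoulli rewards and apply to randomized algorithms that know $K$, $S$ and $T$. The upper bounds hold for all rewards in $[0,1]$, and our algorithms do not use $T$. All proofs are in the appendix.

## 3. `DEBIT`: Satisficing via Deficit-Based Index Testing

Let $\Lambda=\{1,1/2,1/4,\dots\}$ and define the index

$$I_a(n)=\max_{0\le m\le n}\ \sup_{\lambda\in\Lambda}\frac{Z_{a,\lambda}(m)-1}{\lambda}.$$

Let `ALG` be any anytime algorithm for standard regret. Write $n_a$ for the number of times arm $a$ has been pulled in Step 2 below. Only those pulls enter $D_a$. At time $t$, `DEBIT` acts as follows.

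**Step 1. Screening.** Call arm $a$ *eligible* if $D_a(n_a)\le\sqrt{2n_a\log t}$.

**Step 2. Index pull.** If some arm is eligible, pull an eligible arm with the smallest index $I_a(n_a)$.

**Step 3. Fallback.** Otherwise, play the next step of `ALG`, which sees only its own pulls.

**Remark 2.** As $\lambda\to0$, the ratio in the index tends to the deficit, which limits the cost of a near miss. For $\lambda\approx\Delta_a$, the ratio grows exponentially, so a plainly bad arm reaches a high index quickly.

## 4. Regret Analysis

**Theorem 1.** *Let $T\ge2$. In the realizable case, `DEBIT` satisfies*

$$\mathbb E[\mathrm{Regret}_S]\le1+\sum_{a\in\mathcal N}\left[\frac2{\Delta_a}\log\left(1+\Delta_a\min\left\{\frac1{\Delta^*},4\sqrt T\right\}\right)+2\right].$$

*In particular, $\mathbb E[\mathrm{Regret}_S]\le4K/\Delta^*$. It is also at most $1+\sqrt{KT(8\log T+2)}$. In the non-realizable case, $\mathbb E[\mathrm{Regret}]$ exceeds the $T$-step expected regret of `ALG` by at most $\sqrt{KT(8\log T+2)}$.*

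*Proof Sketch.* The largest index reached by the best arm has expectation at most $1/\Delta^*$. Raising the index of a non-satisficing arm above $b$ costs at most $2\Delta_a^{-1}\log(1+\Delta_ab)+2$. Independence and Jensen's inequality combine the two estimates. ∎

### 4.1. Lower Bounds for Satisficing Regret

The lower bounds turn a tight target into a near miss. Fix a realizable Bernoulli instance $r$, an arm $a\in\mathcal N$, numbers $v\in(0,S)$ and $\eta\in(0,1-S)$, and an integer $n\ge1$. Obtain $r'$ by moving every satisficing arm to $S-v$ and moving arm $a$ to $S+\eta$. Then $r'$ has exceeding gap $\eta$. Let $\mathcal E$ be the event that the arms satisficing under $r$ receive at least $n$ pulls in total.

**Proposition 1.** *Every algorithm satisfies*

$$n\,\mathrm{kl}(S+\Delta^*,S-v)+\mathbb E_r[N_a]\,\mathrm{kl}(r(a),S+\eta)\ \ge\ \Pr\nolimits_r(\mathcal E)\log\frac1{\Pr_{r'}(\mathcal E)}-\log2 .$$

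**Theorem 2 (No best of both worlds).** *Let $r$ be any Bernoulli instance with $\Delta^*=0$.*

*(a) Suppose that for every $\eta>0$, an algorithm's expected satisficing regret is at most some $B(\eta)<\infty$, for all horizons and all Bernoulli instances with exceeding gap $\eta$. Then*

$$\liminf_{T\to\infty}\frac{\mathbb E_r[\mathrm{Regret}_S]}{\log T}\ge\frac{c(r)}2 .$$

*(b) Suppose instead that $\sup_T\mathbb E_r[\mathrm{Regret}_S]<\infty$. For every $\eta\in(0,1-S)$ there is a $c_0>0$ with the following property. For all small $v$, some Bernoulli instance with exceeding gap $\eta$ and satisficing gap $v$ has $\liminf_T\mathbb E[\mathrm{Regret}_S]\ge c_0/v$.*

The next bound is not asymptotic in the gaps.

**Proposition 2.** *Let $S=1/2$. Suppose an algorithm has $\mathbb E[\mathrm{Regret}_S]\le C/\Delta^*$ for all horizons and all Bernoulli instances with $\Delta^*>0$. Then on every such instance with means in $[1/4,3/4]$,*

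$$\liminf_{T\to\infty}\mathbb E[\mathrm{Regret}_S]\ge\sum_{a\in\mathcal N}\frac1{22\Delta_a}\max\left\{0,\ \log\frac{\Delta_a}{500\,C\Delta^*}\right\}.$$

Thus, among algorithms with the minimax guarantee $4K/\Delta^*$, `DEBIT` is optimal within an absolute constant on each of these instances with $\Delta^*\le\Delta_S/(2000K)^2$.

## 5. The Exact Price of Risk Control

For $q\in[0,1]$, let $\mathrm{Loss}_q=\sum_{a\in\mathcal N}\Delta_a^qN_a$. This is the satisficing regret when $q=1$, and the number of non-satisficing pulls when $q=0$.

Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. An algorithm is *$(\psi,q)$-protected* if there is a finite function $B$ such that

$$\mathbb E[\psi(\mathrm{Loss}_q)]\le B(\Delta^*)\quad\text{for every horizon and every instance with }\Delta^*>0 .$$

The function $B$ may depend on $K$ and $S$, and its growth is unrestricted. Define

$$\theta(\varepsilon)=\inf_{0<v<S}\frac{\mathrm{kl}(S+\varepsilon,S-v)}{v^q},\qquad L(\varepsilon)=\sup_{x\ge0}\{\log\psi(x)-\theta(\varepsilon)x\}.$$

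The function $L$ is nonincreasing, and it tends to infinity as $\varepsilon\downarrow0$.

Below, the limit $\Delta^*\downarrow0$ keeps the non-satisficing arms fixed and lets the satisficing arms vary arbitrarily. In particular, $c(r)$ stays fixed.

### 5.1. Lower Bound

**Theorem 3.** *For every $(\psi,q)$-protected algorithm, every Bernoulli instance with $\Delta^*>0$, every $a\in\mathcal N$ and every $\eta\in(0,1-S)$,*

$$\liminf_{T\to\infty}\mathbb E[N_a]\ge\frac{L(\Delta^*)-\theta(\Delta^*)-\log(2B(\eta))}{\mathrm{kl}(r(a),S+\eta)} .$$

*Consequently, $\liminf_T\mathbb E[\mathrm{Regret}_S]\ge(c(r)-o(1))L(\Delta^*)$ as $\Delta^*\downarrow0$.*

### 5.2. `DEBIT-RISK`: A Matching Algorithm

**Condition 1.** $L(\varepsilon)$ is finite for all $\varepsilon>0$, and $\lim_{\kappa\uparrow1}\limsup_{\varepsilon\downarrow0}L(\kappa\varepsilon)/L(\varepsilon)=1$.

The algorithm relies on a single exponential tilt that works for every shortfall at once.

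**Proposition 3.** *For each $\delta\in(0,1-S)$ there is an $s(\delta)>0$ such that every $Y\in[0,1]$ with mean $S-v$, where $v>0$, satisfies*

$$\mathbb E\,e^{s(\delta)(Y-S-\delta)}\le e^{-\theta(\delta)v^q}.$$

*As $\delta\downarrow0$, we have $s(\delta)=O(\delta)$ and, with $0^0=1$,*

$$\theta(\delta)\sim\frac{2\,\delta^{2-q}}{S(1-S)\,q^q(2-q)^{2-q}} .$$

Assume Condition 1. For integers $\ell\ge\ell_0$, set

$$\delta_\ell=(1+1/\ell)\inf\{\varepsilon:L(\varepsilon)\le\ell\},\qquad b_\ell=\frac{\sqrt\ell}{\delta_\ell}+\frac{\ell}{\sqrt{\delta_\ell}},$$

$$h_\ell=\ell+2\log\ell+K\max_{\ell_0\le i\le\ell+1}s(\delta_i)(b_i+1).$$

Here $\ell_0\ge1$ is large enough that $\delta_{\ell_0}<1-S$. Define the mixture likelihood ratio

$$Q_a(n)=\frac1S\int_0^S\prod_{i\le n}\left(\frac pS\right)^{Y_{a,i}}\left(\frac{1-p}{1-S}\right)^{1-Y_{a,i}}dp .$$

Let $\tau_a(\ell)$ be the first $n\ge1$, possibly infinite, at which one of two tests fires.

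- **Evidence test:** $\log Q_a(n)\ge h_\ell$.
- **Margin test:** $D_a(n)+\delta_\ell n\ge b_\ell$.

`DEBIT-RISK` runs in rounds $\ell=\ell_0,\ell_0+1,\dots$ and keeps all samples. In round $\ell$ it visits the arms in order, pulling arm $a$ until its total number of pulls reaches $\tau_a(\ell)$.

**Theorem 4.** *Under Condition 1, `DEBIT-RISK` has the following properties.*

*(a) It is $(\psi,q)$-protected.*

*(b) As $\Delta^*\downarrow0$, $\ \sup_T\mathbb E[\mathrm{Regret}_S]\le(c(r)+o(1))L(\Delta^*)$.*

*(c) If $\psi(x)=1+x$, $q=1$ and $\Delta^*=0$, then $\mathbb E[\mathrm{Regret}_S]\le(c(r)/2+o(1))\log T$.*

*Proof Sketch.* The margin test keeps $\mathbb E\,\psi(\mathrm{Loss}_q)$ through round $\ell$ below $e^{\ell+o(\ell)}$. The thresholds make the probability of reaching a late round small enough to offset this. The best arm is likely to survive once $\ell\approx L(\Delta^*)$. By then the evidence test has used about $\ell/\mathrm{kl}(r(a),S)$ pulls of each non-satisficing arm $a$. ∎

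### 5.3. Examples

By Theorems 3 and 4, the least expected satisficing regret of a protected algorithm on Bernoulli arms is asymptotic to $c(r)L(\Delta^*)$. Proposition 3 and a one-variable maximization give the following prices. Each satisfies Condition 1.

| Quantity bounded in terms of $\Delta^*$ alone | Asymptotic value of $L(\Delta^*)$ |
|---|---|
| $\mathbb E[\mathrm{Regret}_S]$ | $\log(1/\Delta^*)$ |
| $\mathbb E[\mathrm{Regret}_S^k]$, $k>0$ | $k\log(1/\Delta^*)$ |
| Expected number of non-satisficing pulls | $2\log(1/\Delta^*)$ |
| $\mathbb E\exp(\beta\,\mathrm{Regret}_S^\zeta)$, $\beta>0$, $0<\zeta<1$ | $(1-\zeta)\beta\left(\dfrac{\beta\zeta S(1-S)}{2\Delta^*}\right)^{\zeta/(1-\zeta)}$ |

**Remark 3.** The tail bound of `SELECT-LITE` implies the guarantee in the last row for some $\beta>0$. Hence no algorithm can have both that tail bound and the middle term of (1).

## 6. Optimal Regret in the Satisficing Gap Alone

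We now give up protection against near misses. `DEBIT-GAP` makes repeated passes over the arms, with fresh samples in each pass. A pass starts with weights $w_j=1/(8(j+2)^2)$ for $j\ge0$, and treats the arms in order.

**Step 1. Test.** Pull arm $a$ until $w_jZ_{a,2^{-j}}(n)>1$ for some $j$.

**Step 2. Reweight.** Let $D$ be the arm's deficit at that moment. For every $j$ with $2^j\le4D$, add $2^j/(64KD)$ to $w_j$.

Rejecting one arm reveals the scale of its gap. Step 2 makes later arms at that scale cheaper to reject.

**Theorem 5.** *There are absolute constants $c_1,C_1>0$ such that the following hold.*

*(a) On every realizable instance and for every $T$, `DEBIT-GAP` satisfies*

$$\mathbb E[\mathrm{Regret}_S]\le C_1\frac{K+\log\log(4/\Delta_S)}{\Delta_S}.$$

*(b) Let $S=1/2$ and $0<\Delta_0\le1/32$. For any algorithm, let $R$ be the supremum of $\Delta_S\,\mathbb E[\mathrm{Regret}_S]$ over all horizons and all Bernoulli instances with $\Delta^*=0$ and $\Delta_S\ge\Delta_0$. Then*

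$$R\ge c_1\left(K+\log\log(4/\Delta_0)\right).$$

When $\Delta^*=0$, satisficing regret equals standard regret. Theorem 5 therefore also gives the optimal dependence on $K$ and the unknown minimum gap for bandits with a known optimal mean.

## 7. Conclusion

A guarantee that ignores the satisficing gap has a price, given by the Lai–Robbins formula with $L(\Delta^*)$ in place of $\log T$. For the mean this price is a single logarithm, and it rules out a literal best of both worlds.

Our results concern finitely many arms, and the algorithms of Sections 5 and 6 are analyzed only in the realizable case. Theorem 1 and Proposition 2 also differ by a factor of order $K$ inside the logarithm, which we leave open.

## References

- Bubeck S, Liu CY (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*.
- Bubeck S, Perchet V, Rigollet P (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.
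- Chen L, Li J (2015). On the optimal sample complexity for best arm identification. arXiv preprint.
- Fan L, Glynn PW (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Farrell RH (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Feng Q, Ma T, Zhu R (2024). Satisficing regret minimization in bandits: Constant bound and light-tailed distribution. arXiv:2406.06802.
- Feng Q, Ma T, Zhu R (2026). Satisficing regret minimization in bandits with knapsacks. arXiv:2610.39321.
- Foster DP, Stine RA (2008). α-investing: A procedure for sequential control of expected false discoveries. *J. Roy. Statist. Soc. B* 70.
- Garivier A, Ménard P, Stoltz G (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- Gupta P, Sethi A, Agrawal S (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.
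- Hoeffding W (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kaufmann E, Cappé O, Garivier A (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Lai TL, Robbins H (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lattimore T, Munos R (2014). Bounded regret for finite-armed structured bandits. *NeurIPS*.
- Merlis N, Mannor S (2021). Lenient regret for multi-armed bandits. *AAAI*.
- Michel T, Hajiabolhassan H, Ortner R (2023). Regret bounds for satisficing in multi-armed bandit problems. *TMLR*.
- Robbins H (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Simchi-Levi D, Zheng Z, Zhu F (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Tamatsukuri A, Takahashi T (2019). Guaranteed satisficing and finite regret: Analysis of a cognitive satisficing value function. *Biosystems* 180.
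- Zhang Y, Zhu R, Xie Q (2026). On the peril of (even a little) nonstationarity in satisficing regret minimization. arXiv:2603.18514.

# Appendix

## A. Auxiliary Results

**Concentration.** If $Y\in[0,1]$ has mean $p$, then for all real $\lambda$ (Hoeffding 1963),

$$\mathbb Ee^{\lambda Y}\le1-p+pe^\lambda\le e^{\lambda p+\lambda^2/8}.\tag{2}$$

Hence $Z_{a,\lambda}$ is a supermartingale whenever $\lambda\ge8\Delta_a$.

Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$. Together with (2), it gives the following bounds for $x\ge0$:

$$\Pr(\exists n:D_a(n)-yn\ge x)\le e^{-8(y+r(a)-S)x}\qquad\text{if }y>S-r(a),\tag{3}$$

$$\Pr\left(\max_{n\le T}D_a(n)\ge x\right)\le e^{-2x^2/T}\qquad\text{if }r(a)\ge S.\tag{4}$$

**Passage times.** Consider a random walk with bounded i.i.d. increments that have mean $m>0$ and are at most $u$. By Wald's identity, it first exceeds $x\ge0$ after at most $(x+u)/m$ steps in expectation.

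For $a\in\mathcal N$, let $\lambda_a$ be the element of $\Lambda$ in $[\Delta_a,2\Delta_a)$. The increments of $\log Z_{a,\lambda_a}$ are at most $\lambda_a$ and have mean at least $\lambda_a\Delta_a/2$. Therefore

$$\Delta_a\,\mathbb E\left[\min\{n:\log Z_{a,\lambda_a}(n)>x\}\right]\le2x/\lambda_a+2.\tag{5}$$

**Change of measure.** Let $\sigma$ be a bounded stopping time, and let $N_b(\sigma)$ count the pulls of arm $b$ by time $\sigma$. For Bernoulli instances and any event $\mathcal E$ determined by time $\sigma$,

$$\sum_b\mathbb E_r[N_b(\sigma)]\,\mathrm{kl}(r(b),r'(b))\ge\mathrm{kl}\left(\Pr\nolimits_r(\mathcal E),\Pr\nolimits_{r'}(\mathcal E)\right)\tag{6}$$

(Kaufmann et al. 2016, Lemma 1). We also use

$$\mathrm{kl}(p,p')\ge p\log\frac1{p'}-\log2,\qquad 2(p-p')^2\le\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.\tag{7}$$

## B. Proof of Theorem 1

We may assume that `ALG` draws its rewards from separate, independent sequences.

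**The index of the best arm.** Suppose $\Delta^*\ge0$ and let $M=I_*(T)$. For $\lambda\ge0$, put

$$U_\lambda=\max_{0\le n\le T}\left(D_*(n)-\lambda n/4\right),$$

so that $0\le U_\lambda\le U_0$. The ratio $(e^{\lambda x}-1)/\lambda$ is nondecreasing in both $\lambda$ and $x$. Hence, for any $u>0$,

$$M\le\frac{e^{uU_0}-1}u+\sum_{\lambda\in\Lambda,\ \lambda>u}\frac{e^{\lambda U_\lambda}-1}\lambda .$$

By (3), $\Pr(U_\lambda>x)\le e^{-2\lambda x}$. The term indexed by $\lambda$ therefore has expectation

$$\int_0^\infty e^{\lambda x}\Pr(U_\lambda>x)\,dx\le1/\lambda .$$

Summing the geometric series gives

$$\mathbb E M\le\frac2u+\int_0^\infty e^{ux}\Pr(U_0>x)\,dx .$$

If $\Delta^*>0$, taking $u=4\Delta^*$ and using (3) yields $\mathbb EM\le3/(4\Delta^*)$. Taking $u=2/\sqrt T$ and using (4) yields $\mathbb EM\le\sqrt T+\sqrt{\pi eT/2}$. Thus

$$\mathbb EM\le\min\{1/\Delta^*,4\sqrt T\}.\tag{8}$$

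**The non-satisficing arms.** By Hoeffding's inequality and a union bound over $n_*<t$, the best arm is ineligible at time $t\ge2$ with probability at most $t^{-3}$. It is eligible at time $1$. Such times contribute at most $1$ to the expected regret, and they include every fallback step.

At any other time, a pull of $a\in\mathcal N$ requires $I_a(n_a)\le M$. Since $I_a$ is nondecreasing, there are at most $\sigma_a(M)$ such pulls, where $\sigma_a(b)=\min\{n:I_a(n)>b\}$. By (5) and $\lambda_a\ge\Delta_a$,

$$\Delta_a\mathbb E\,\sigma_a(b)\le\frac{2\log(1+\lambda_ab)}{\lambda_a}+2\le\frac{2\log(1+\Delta_ab)}{\Delta_a}+2 .$$

The variable $M$ is independent of the rewards of arm $a$. Conditioning on $M$ and applying Jensen's inequality and (8) proves the displayed bound. The bound $4K/\Delta^*$ follows from $\log(1+x)\le x$.

**Worst-case bounds.** Drop the assumption $\Delta^*\ge0$, and let $m_a$ be the expected number of index pulls of $a\in\mathcal N$. If $n\ge8\log T/\Delta_a^2$, eligibility with $n_a=n$ requires $D_a(n)\le n\Delta_a/2$. This has probability at most $T^{-4}$. Hence $\Delta_a^2m_a\le8\log T+2$. Since $\sum_am_a\le T$, Cauchy–Schwarz gives

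$$\sum_a\Delta_am_a\le\sqrt{KT(8\log T+2)} .$$

In the realizable case, the fallback steps add at most $1$.

In the non-realizable case, $r(*)-r(a)\le\Delta_a$, so the same sum bounds the standard regret of the index pulls. The fallback steps form a prefix of a $T$-step run of `ALG`, so their regret is at most the regret of that run. ∎

## C. Proofs for Lower Bounds

### C.1. Proof of Proposition 1

Stop at time $T$ or at the $n$-th pull of an arm satisficing under $r$, whichever comes first. The event $\mathcal E$ is determined by then. Each of these at most $n$ pulls contributes at most $\mathrm{kl}(S+\Delta^*,S-v)$ to (6). The only other arm that differs between the instances is $a$. Apply (6) and (7). ∎

### C.2. Proof of Theorem 2

Under $r'$, the event $\mathcal E$ implies $\mathrm{Regret}_S\ge nv$.

(a) Pass to a sequence of horizons attaining the limit inferior, which we may assume is finite. Take $v=T^{-1/2}$ and $n=\lceil T/2\rceil$. By (7), $n\,\mathrm{kl}(S,S-v)=O(1)$. Markov's inequality gives $\Pr_r(\mathcal E)\to1$ and $\Pr_{r'}(\mathcal E)\le2B(\eta)/\sqrt T$. Proposition 1 now yields

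$$\mathbb E_r[N_a]\,\mathrm{kl}(r(a),S+\eta)\ge(1/2-o(1))\log T .$$

Solve for $\mathbb E_r[N_a]$, multiply by $\Delta_a$, sum over $a\in\mathcal N$, and let $\eta\downarrow0$.

(b) Take $v$ small and $n=\lceil v^{-2}\rceil$. The left side of Proposition 1 is at most a constant $C'$ independent of $v$ and $T$. Also $\Pr_r(\mathcal E)\to1$ as $T\to\infty$. Hence $\liminf_T\Pr_{r'}(\mathcal E)\ge e^{-C'}/2$. The instance $r'$ has the required gaps, and $nv\ge1/v$. ∎

### C.3. Proof of Proposition 2

Take $v=\Delta^*$, $\eta=\Delta_a$ and $n=\lceil1/(22v^2)\rceil$. By (7), the two divergences in Proposition 1 are at most $22v^2$ and $22\Delta_a^2$, respectively. Also $22nv^2\le19/8$.

Markov's inequality gives $\Pr_r(\mathcal E)\to1$ and

$$\Pr\nolimits_{r'}(\mathcal E)\le\frac{C}{\Delta_anv}\le\frac{22C\Delta^*}{\Delta_a}.$$

Therefore

$$22\Delta_a^2\liminf_T\mathbb E_r[N_a]\ge\log\frac{\Delta_a}{44e^{19/8}C\Delta^*}\ge\log\frac{\Delta_a}{500\,C\Delta^*}.$$

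Divide by $22\Delta_a$ and sum over $a\in\mathcal N$. ∎

### C.4. Proof of Theorem 3

Fix $x\ge0$ and $v\in(0,S)$, and take $n=\lfloor x/v^q\rfloor+1$. Then $x\le nv^q\le x+1$.

Under $r'$, the event $\mathcal E$ implies $\mathrm{Loss}_q\ge x$, so $\Pr_{r'}(\mathcal E)\le B(\eta)/\psi(x)$. Under $r$, its complement implies $\mathrm{Loss}_q\ge(T-n)\Delta_S^q$. Since $\psi$ is unbounded, protection gives $\Pr_r(\mathcal E)\to1$. Proposition 1 yields

$$\mathrm{kl}(r(a),S+\eta)\liminf_T\mathbb E_r[N_a]\ge\log\psi(x)-(x+1)\frac{\mathrm{kl}(S+\Delta^*,S-v)}{v^q}-\log(2B(\eta)).$$

Taking the supremum over $v$ and $x$ proves the first claim. For the second, multiply the first claim by $\Delta_a$ and sum over $a$. Divide by $L(\Delta^*)$, let $\Delta^*\downarrow0$, and then let $\eta\downarrow0$. If $L(\Delta^*)=\infty$, the second claim is immediate from the first. ∎

## D. Proof of Theorem 4

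Condition 1 and the definitions give $\delta_\ell\downarrow0$ and $L(\delta_\ell)\le\ell$. The sequences $b_\ell$ and $h_\ell$ increase to infinity, so $\tau_a(\ell)$ is nondecreasing and tends to infinity. Moreover, $b_\ell/\ell\to\infty$ and $\sqrt\ell\le\delta_\ell b_\ell=o(\ell)$. Proposition 3 then gives $h_\ell\sim\ell$.

Let $M=\min\{\ell\ge\ell_0:\tau_*(\ell)=\infty\}$. The algorithm never completes round $M$, so $N_a\le\tau_a(M)$ for every horizon. The variable $M$ depends only on the rewards of the best arm.

By convexity, each factor in the integrand of $Q_*$ has expectation at most

$$r(*)\frac pS+(1-r(*))\frac{1-p}{1-S}\le1 .$$

Thus $Q_*$ is a supermartingale. Ville's inequality and (3) give, whenever $\delta_\ell<\Delta^*$,

$$\Pr(M>\ell)\le e^{-h_\ell}+e^{-8(\Delta^*-\delta_\ell)b_\ell}.\tag{9}$$

In particular, $M$ is almost surely finite when $\Delta^*>0$.

**Part (a).** Write $s_\ell=s(\delta_\ell)$ and $\theta_\ell=\theta(\delta_\ell)$. For $a\in\mathcal N$, Proposition 3 shows that

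$$\exp\left(-s_\ell(D_a(n)+\delta_\ell n)+\theta_\ell\Delta_a^qn\right)$$

is a supermartingale. For $n\le\tau_a(\ell)$, the margin test ensures $D_a(n)+\delta_\ell n\le b_\ell+1$. Optional stopping at truncated times and monotone convergence give

$$\mathbb E\exp\left(\theta_\ell\Delta_a^q\tau_a(\ell)\right)\le e^{s_\ell(b_\ell+1)} .$$

Since $L(\delta_\ell)\le\ell$, we have $\psi(x)\le e^{\ell+\theta_\ell x}$ for all $x$. Independence across arms now gives

$$\mathbb E\,\psi(\mathrm{Loss}_q)\le\sum_{\ell\ge\ell_0}\Pr(M=\ell)\,e^{\ell+Ks_\ell(b_\ell+1)} .$$

For all $\ell$ beyond a threshold that depends on the instance only through $\Delta^*$, the right side of (9) is at most $2e^{-h_\ell}$. By the definition of $h_\ell$, the term indexed by $\ell+1$ is then at most $2e/\ell^2$. In the finitely many earlier terms, bound the probability by $1$. This gives a finite bound depending on the instance only through $\Delta^*$.

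**Part (b).** Fix $a\in\mathcal N$ and a closed interval $J\subset(0,S)$ of positive length. Restricting the integral to $J$ and applying Jensen's inequality gives

$$\log Q_a(n)\ge\log(|J|/S)+\sum_{i\le n}X_i,$$

where

$$X_i=\frac1{|J|}\int_J\left[Y_{a,i}\log\frac pS+(1-Y_{a,i})\log\frac{1-p}{1-S}\right]dp .$$

The $X_i$ are bounded and i.i.d., with mean $\mathrm{kl}(r(a),S)-|J|^{-1}\int_J\mathrm{kl}(r(a),p)\,dp$. Choosing $J$ close to $r(a)$ makes the subtracted term arbitrarily small. The passage-time bound and $h_\ell\sim\ell$ show that for every $\gamma>0$ there is a $C_\gamma$ with

$$\mathbb E\,\tau_a(\ell)\le\frac{(1+\gamma)\ell}{\mathrm{kl}(r(a),S)}+C_\gamma\qquad\text{for all }\ell\ge\ell_0.\tag{10}$$

Fix $\kappa\in(0,1)$. If $\Delta^*$ is small and $\ell\ge L(\kappa\Delta^*)$, then

$$\delta_\ell\le(1+1/\ell)\kappa\Delta^*\le\sqrt\kappa\,\Delta^* .$$

For these $\ell$, (9) gives

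$$\Pr(M>\ell)\le e^{-\ell}+e^{-8(\kappa^{-1/2}-1)\sqrt\ell}.$$

The right side is summable, so $\mathbb EM\le L(\kappa\Delta^*)+O_\kappa(1)$. Conditioning on $M$ and using (10),

$$\sup_T\mathbb E[\mathrm{Regret}_S]\le(1+\gamma)\,c(r)\,L(\kappa\Delta^*)+O(1).$$

The last term does not depend on the satisficing arms. Divide by $L(\Delta^*)$ and let $\Delta^*\downarrow0$. Then let $\kappa\uparrow1$ and $\gamma\downarrow0$, using Condition 1.

**Part (c).** Replace $M$ by $M_T=\min\{\ell\ge\ell_0:\tau_*(\ell)>T\}$. Again $N_a\le\tau_a(M_T)$, and $M_T$ depends only on the best arm.

If $\ell\ge\max\{\ell_0,L(1/(2\sqrt T))\}$, then $\delta_\ell\le T^{-1/2}$ and $b_\ell-\delta_\ell T\ge(\sqrt\ell-1)\sqrt T$. By Ville's inequality and (4),

$$\Pr(M_T>\ell)\le e^{-\ell}+e^{-2(\sqrt\ell-1)^2}.$$

Here $L(\varepsilon)=\log(1/\varepsilon)+O(1)$, so $\mathbb EM_T\le\frac12\log T+O(1)$. Now apply (10). ∎

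### D.1. Proof of Proposition 3

For $s>0$, define

$$G_s(v)=s(S+\delta)-\log\left(1+(S-v)(e^s-1)\right).$$

By (2), $\mathbb Ee^{s(Y-S-\delta)}\le e^{-G_s(v)}$. The function $G_s$ is convex and increasing on $[0,S]$. For $v\in[0,S)$, its maximum over $s$ is $F(v)=\mathrm{kl}(S+\delta,S-v)$, attained at

$$s_v=\log\frac{(S+\delta)(1-S+v)}{(1-S-\delta)(S-v)}>0 .$$

If $q=0$, set $v_0=0$ and $s(\delta)=s_{v_0}$. Then $G_{s(\delta)}(v)\ge F(0)=\theta(\delta)$, as required.

If $q>0$, the ratio $F(v)/v^q$ diverges at both ends of $(0,S)$, so it has an interior minimizer $v_0$. Set $s(\delta)=s_{v_0}$. Both $G_{s(\delta)}(v)$ and $\theta(\delta)v^q$ lie below $F$ and touch it at $v_0$, so they share a tangent line there. The first is convex and the second is concave. Hence $G_{s(\delta)}(v)\ge\theta(\delta)v^q$ on $[0,S]$.

For small $\delta$, (7) gives

$$2v_0^{2-q}\le\theta(\delta)\le F(\delta)/\delta^q=O(\delta^{2-q}).$$

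Thus $v_0=O(\delta)$ and $s(\delta)=O(\delta)$. Uniformly for $v=O(\delta)$, we have $F(v)\sim(\delta+v)^2/(2S(1-S))$. The ratio $(\delta+v)^2/v^q$ is minimized at $v=q\delta/(2-q)$, which gives the stated asymptotics of $\theta$. ∎

## E. Proof of Theorem 5

**Part (a).** The initial weights sum to at most $1/8$, and each rejection adds at most $1/(8K)$ in total. Hence $\sum_jw_j\le1/4$ throughout a pass. By Ville's inequality, the best arm is rejected with probability at most $1/4$. The expected number of passes is at most $4/3$, so it suffices to bound the expected regret of one pass.

Condition on the history at the start of the test of $a\in\mathcal N$. Write $\lambda_a=2^{-j}$ and $x_a=\log(1/w_j)>1$. Let $\tau$ be the length of the test and $D=D_a(\tau)$. By Wald's identity and (5),

$$\mathbb ED=\Delta_a\mathbb E\tau\le4x_a2^j.\tag{11}$$

A rejection triggered by index $i$ requires $2^{-i}D>\log4$, and so $D>2^i$. For $i\le j-3$ we have $2^{-i}\ge8\Delta_a$, so $Z_{a,2^{-i}}$ is a supermartingale. With probability at least $3/4$, none of these indices triggers, and then $2^j<4D$.

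Since $D>0$, Markov's inequality and (11) give $D\le16x_a2^j$ with probability at least $3/4$. Therefore, with probability at least $1/2$, the weight $w_j$ increases by at least $1/(1024Kx_a)$.

Consider the decreasing, nonnegative potential

$$\Phi(w)=\log\frac1w+1024K\int_w^1\log^2\frac1u\,du\ \le\ \log\frac1w+2048K .$$

Suppose such an increase takes $w=w_j$ to $w'$. If $w'\ge\sqrt w$, the first term of $\Phi$ drops by at least $x_a/2$. Otherwise $\log(1/u)\ge x_a/2$ on $[w,w']$, and the second term drops by at least $x_a/4$.

The conditional expected drop of $\Phi(w_j)$ is thus at least $x_a/8$. Weights never decrease during a pass, so

$$\mathbb E\sum_{\text{tested }a\in\mathcal N:\ \lambda_a=2^{-j}}x_a\le8\left[\log\left(8(j+2)^2\right)+2048K\right].$$

Only indices with $2^j\le1/\Delta_S$ occur. Multiplying by $4\cdot2^j$ as in (11) and summing over these $j$ proves (a).

**Part (b).** Assume $R<\infty$.

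*Dependence on $K$.* Take $T=2K$. Let the reference instance have all means $3/8$, and let instance $i$ raise arm $i$ to $1/2$. By (6) and (7), their total variation distance is at most $\sqrt{\mathbb E_{\rm ref}[N_i]/32}$. Its average over $i$ is at most $1/4$. The average of $\mathbb E_i[N_i]$ is therefore at most $T/K+T/4\le3T/4$. Some instance has regret at least $T/32$ and $\Delta_S=1/8$, so $R\ge K/128$.

*The iterated logarithm.* Put $\bar R=\max\{R,1\}\le64R$ and $j_0=\lfloor\log_2(1/\Delta_0)\rfloor$. Fix one horizon $T\ge16\bar R\,4^{j_0}$.

Let $r_0$ have means $(1/2,1/2,0,\dots,0)$. For $4\le j\le j_0$ and $i\in\{1,2\}$, obtain $r_{j,i}$ by lowering arm $i$ by $2^{-j}$. Let $m=4^j/128$, and define two events:

- $F_i$: among arms $1$ and $2$, arm $i$ is the first to reach $m$ pulls by time $T$.
- $G_i$: at most $8\bar R\,4^j$ pulls go to arms that are non-satisficing under $r_{j,i}$.

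Markov's inequality gives $\Pr_{j,i}(G_i)\ge7/8$, and $G_1\subseteq F_1\cup F_2$.

Stop at time $T$ or when either of the first two arms reaches $m$ pulls. The divergence between $r_{j,1}$ and $r_{j,2}$ up to that time is at most $10m4^{-j}<1/8$. By (6) and (7), the probabilities of $F_2$ under the two instances differ by at most $1/4$. Thus

$$\Pr\nolimits_{j,1}(F_1)+\Pr\nolimits_{j,2}(F_2)\ge5/8,$$

and for some $i$ we have $\Pr_{j,i}(F_i\cap G_i)\ge3/16>1/6$. The event $F_i\cap G_i$ implies

$$\mathcal E_j=\left\{4^j/128\le\min\{N_1,N_2\}\le8\bar R\,4^j\right\}.$$

The divergence from $r_{j,i}$ to $r_0$ over the whole horizon is at most $4\cdot4^{-j}\,\mathbb E_{j,i}[N_i]\le4\bar R$. By (6) and (7),

$$\Pr\nolimits_{r_0}(\mathcal E_j)\ge e^{-6(4\bar R+\log2)}\ge e^{-29\bar R}.$$

Any outcome belongs to at most $1+\log_4(1024\bar R)\le e^{2\bar R}$ of the events $\mathcal E_j$. Summing over $j$ gives $j_0-3\le e^{31\bar R}$. Together with $\bar R\le64R$ and $R\ge K/128$, this proves (b). ∎
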